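\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\stm}[1]{\medskip\noindent{\it #1.}\ }
\newcommand{\prf}{\medskip\noindent Proof.\ }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Subexponential-Time Approximation of the Performance of Threshold-Controlled Web Robots under a Fixed Phase-Type Obsolescence Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The crawling engine of a Web search engine can be modeled as a queue of capacity $K$ with threshold-controlled batch Markovian arrivals, phase-type service and phase-type obsolescence of the waiting pages. The known solution of this model uses a number of states exponential in $K$. For every fixed obsolescence distribution with a rational representation, we give a deterministic algorithm which approximates the queue length distribution, the main performance measures and the sojourn time distributions with relative error $\eps$. It takes $\exp(O(\sqrt K\log^2K))$ bit operations when $1/\eps$, the numbers of robots and phases, and the numerators and denominators of the parameters are polynomial in $K$. No assumption on the load or the mixing time is needed. We also show that, for every fixed non-exponential distribution of this kind, approximating the starvation probability is PSPACE-hard. The hard instances have polynomially many arrival phases, whose transitions depend on the number of active robots.
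\end{abstract}

\section{Introduction}

Talim, Liu, Nain and Coffman \cite{tlnc} described the robots and the indexing engine of a Web search engine as a controlled finite queue. Avrachenkov, Dudin, Klimenok, Nain and Semenova \cite{adkns} extended this model to batch Markovian ($BMAP$) arrivals, phase-type ($PH$) service and $PH$ obsolescence of the waiting pages. Their main result (the algorithm of Section 3 and Theorems 1--4 of \cite{adkns}) gives the stationary distribution, the performance measures and the sojourn time distributions under any threshold strategy.

That solution records the obsolescence phase of every waiting page. If the capacity is $K$ and there are $\bar W$ arrival phases, $M$ service phases and $R$ obsolescence phases, it uses
\[
\bar W\bigl(1+M(1+R+\dots+R^{K-1})\bigr)
\]
states. The known ways to avoid this exponential growth each give up a feature of the model:
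\begin{itemize}
\item For exponential obsolescence one can take $R=1$.
\item For exponential service and Poisson arrivals with state-dependent rates, Brandt and Brandt \cite{bb} and Movaghar \cite{mov} give explicit solutions with general patience times.
\item For an infinite buffer and Markovian arrivals which do not react to the queue length, one can work with the virtual waiting time. See Comb\'e \cite{combe}, Van Houdt \cite{vh} and Gursoy, Adli Mehr and Akar \cite{gaa}.
\item Parallel $PH$ processes can be described by the numbers of processes in each phase \cite{rl}. This loses the order of the pages, which matters because the server takes the oldest one.
\end{itemize}
We know of no earlier method for the full model that has a guaranteed error and a worst-case cost subexponential in $K$.

In this paper we give such a method. The obsolescence distribution is fixed and has a rational representation. All other parameters are rational input data. Let $L$ bound their numerators and denominators, and let $\ell=\ln(K\bar WML)$. We prove the following.
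\begin{itemize}
\item The queue length distribution and the quantities in Theorems 1--4 of \cite{adkns} can be computed with \emph{relative} error $\eps$ in
\[
K^{O(\ell\sqrt K+\ln(1/\eps))}
\]
bit operations (Theorems 1--3; transforms are taken at non-negative arguments). If $\bar W$, $M$ and $L$ are polynomial in $K$, this is $\exp(O(\sqrt K\log^2K))$, even for $\eps=e^{-\sqrt K}$. The guarantee covers exponentially small probabilities and chains which mix exponentially slowly.
\item For a fixed number of robots, thresholds whose cost is within a factor $1+\eps$ of the best threshold strategy can be found within the same bound (Corollary 1).
\item If the fixed distribution is not exponential, it is PSPACE-hard to distinguish a starvation probability of at least $0.9$ from one of at most $0.1$, with $\bar W$ and $L$ polynomial in $K$ (Theorem 4). So, unless $\mathrm P=\mathrm{PSPACE}$, the exponential distribution is the only one for which the full model can be evaluated in polynomial time.
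\end{itemize}

The method rests on the fact that pages of almost equal age have almost equal residual lifetime distributions. We round the ages to $O(\sqrt K)$ values and correct the rounding by keeping a few pages individually. The main difficulty is to show that the remaining error does not accumulate over time.

Several tools are classical: generations in a queue \cite{ken}, phase counting \cite{rl}, regeneration by splitting \cite{num}, comparison of chains by routing flows \cite{ds}, and entrywise perturbation bounds \cite{oc}. Related perturbation and truncation bounds are given in \cite{sv,ig}. A direct use of \cite{oc} would multiply our error by the exponential number of states. Lemma 4 below replaces that number by the non-negative rank of a minorant of the transition matrix. PSPACE-hardness is known for the optimal control of queueing networks \cite{pt}, whereas Theorem 4 concerns one queue under one given strategy.

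Section 2 describes the model. The stationary distribution is treated in Section 3, the performance measures in Section 4, and the sojourn times in Section 5. Section 6 proves hardness, already for ordinary arrivals. Section 7 concludes.

\section{Mathematical Model}

We use the model of \cite{adkns}. The system has one server and holds at most $K\ge2$ pages, which are served in order of arrival. Service times have the $PH$ representation $(\boldsymbol\beta,S)$ of order $M$. A page entering the buffer receives an independent obsolescence time with the $PH$ representation $(\bga,\Gamma)$ of order $R$. It is deleted if this time expires before its service begins. In both representations every phase can be visited and absorption is certain. We write $\e$ for a column of ones, $S_0=-S\e$ and $\Gamma_0=-\Gamma\e$.

When $l\in\{1,\dots,N\}$ robots are active, arrivals are governed by matrices $\D_k^{(l)}$, $k\ge0$, of order $\bar W$. The entry $(\D^{(l)}_k)_{\nu,\nu'}$ is the rate at which the arrival phase moves from $\nu$ to $\nu'$ while $k$ pages are delivered. The diagonal of $\D_0^{(l)}$ makes $\sum_k\D^{(l)}_k$ a generator. For every $l$, this generator is irreducible and the arrival rate is positive and finite. The part of a batch which does not fit into the system is lost.

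A strategy is given by thresholds $-1=j_0\le j_1\le\dots\le j_N=K$. If the number $i$ of pages in the system satisfies $j_{r-1}<i\le j_r$, then $\chi(i)=N-r+1$ robots are active. The cost of a strategy is
\[
J=\lambda(c_{loss}P_{loss}+c_{obs}P_{obs})+a\bar V^{(1)}+c_{rob}N_{act}+c_{star}P_{star},\tag{1}
\]
with non-negative coefficients. Here $\lambda$ is the delivery rate, and $P_{loss}$ and $P_{obs}$ are the probabilities that a page is lost by overflow and by obsolescence. Further, $\bar V^{(1)}$ is the mean sojourn time of a served page, $N_{act}$ is the mean number of active robots, and $P_{star}$ is the probability that the system is empty. The probability that a page is served is denoted by $P_{success}$.

Throughout, $(\bga,\Gamma)$ is fixed and rational. \emph{All constants, including those in $O(\cdot)$, may depend on it and on nothing else.} Since the time unit is arbitrary, this fixes only the shape of the obsolescence distribution. The input consists of $K$, $N$, the thresholds, the cost coefficients, and the entries of
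\[
\boldsymbol\beta,\quad S,\quad S_0,\quad \D^{(l)}_0,\dots,\D^{(l)}_{K-1},\quad \sum_{k\ge K}\D^{(l)}_k,\quad \sum_{k\ge K}k\D^{(l)}_k .
\]
The entries and coefficients are fractions whose numerators and denominators are at most $L$ in absolute value, where $L\ge\max\{N,2\}$ is an integer. The accuracy $\eps$ is one of $1/2,1/4,\dots$. We put
\[
\ell=\ln(K\bar WML),\qquad b=\ell\sqrt K+\ln(1/\eps).
\]

\section{Stationary Distribution of the Number of Web Pages}

Fix the thresholds. The system is a Markov chain with states
\[
\xi=(i,\nu,m,r_1,\dots,r_n),\qquad n=\max\{i-1,0\}.
\]
Here $m$ is the service phase ($m=0$ if $i=0$), and $r_j$ is the obsolescence phase of the $j$th waiting page. Let $\xi_*$ be one of the empty states. The proof of Lemma 2 shows that $\xi_*$ is accessible from every state, so the stationary row vector $\p$ is unique. Functions of the state are regarded as column vectors. Inequalities between vectors or matrices are entrywise.

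Denote
\[
\bphi(x)=\bga e^{\Gamma x},\quad \bar F(x)=\bphi(x)\e,\quad \mathbf g(t)=e^{\Gamma t}\Gamma_0,\quad g(t)=\bga\mathbf g(t).
\]
The component $g_r(t)$ is the density of the residual obsolescence time from phase $r$. Let $\F$ be the closed convex cone generated by the functions
\[
\mathbf 1\{(i,\nu,m)=(i',\nu',m')\}\prod_{j=1}^n g_{r_j}(t_j),\qquad t_j\ge0 .
\]
It contains every finite function of the form $\E_\xi\Phi(i,\nu,m,\rho_1,\dots,\rho_n)$, where $\Phi\ge0$ and $\rho_j$ are the residual obsolescence times. In particular, it contains all non-negative functions of $(i,\nu,m)$.

A \emph{block state} $y$ specifies $(i,\nu,m)$, a division of the waiting pages into consecutive blocks, and the number of pages in each phase within each block. Let $\mathbf u_y$ be the distribution of $\xi$ obtained by arranging the phases uniformly and independently within the blocks. There are $K^{O(b)}$ block states with $O(b)$ blocks.

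By symmetry, the blocks remain uniformly arranged under the following transitions. Let a block contain $n_r$ pages in phase $r$. One of them moves to phase $r'$ at rate $n_r\Gamma_{r,r'}$, and one becomes obsolete at rate $n_r(\Gamma_0)_r$. The first page of the block, when taken into service, has phase $r$ with probability $n_r/\sum_{r'}n_{r'}$. We call these the \emph{block rules}. Note also that consecutive pages with independent identically distributed phases form a block with multinomial counts.

\stm{Theorem 1} For fixed $(\bga,\Gamma)$, a deterministic algorithm computes in $K^{O(b)}$ bit operations a probability distribution $(\omega_y)$ on block states with $O(b)$ blocks such that $\tilde\p=\sum_y\omega_y\mathbf u_y$ satisfies
\[
|\tilde\p f-\p f|\le\eps\,\p f\qquad\text{for all } f\in\F.\tag{2}
\]
In particular, every stationary probability of $(i,\nu,m)$ is obtained with relative error at most $\eps$.

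\medskip
The proof occupies the rest of this section. Let $c_0>0$ be a small constant. If $b>c_0K$, we solve the equilibrium equations exactly in $e^{O(K+\ell)}\le K^{O(b)}$ operations and let each page form its own block. So we assume $b\le c_0K$.

We first compare pages of similar age. Let $-\kappa<0$ be the largest real eigenvalue of $\Gamma$, and put $\bpsi(x)=e^{\kappa x}\bphi(x)$.

\stm{Lemma 1} There is a constant $C_1\ge1$ with the following property. Let $\eta>0$ be sufficiently small, $s>0$ and $I_s=[s,(1+\eta)s]$. Let the row vector $\mathbf v$ satisfy
\[
(1-\eta)\min_{I_s}\psi_r\le v_r\le\min_{I_s}\psi_r,\qquad r=1,\dots,R .
\]
Then, for $x\in I_s$, the vector $\mathbf w(x)=\bpsi(x)-\mathbf v$ is non-negative and
\[
\mathbf w(x)\mathbf g(t)\le C_1\eta\,\mathbf v\mathbf g(t)\qquad\text{for all }t\ge0.\tag{3}
\]

\prf We first show that, with absolute values taken entrywise,
\[
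x\,|\bpsi'(x)|\,\mathbf g(t)\le C_0\,\bpsi(x)\mathbf g(t),\qquad x>0,\ t\ge0.\tag{4}
\]
Each $\psi_r$ is an entire function and is positive on $(0,\infty)$. Hence $x|\psi_r'(x)|=O(\psi_r(x))$ on $(0,1]$, which gives (4) there.

Let $x\ge1$. By the Perron--Frobenius theorem, all eigenvalues of $\Gamma$ other than $-\kappa$ have real part less than $-\kappa$. Thus $\psi_r$ is a polynomial plus a term which decays exponentially together with its derivative. If the polynomial is not zero, positivity of $\psi_r$ again gives $x|\psi'_r(x)|=O(\psi_r(x))$.

If the polynomial is zero, then $x|\psi_r'(x)|$ is bounded, and it suffices to prove $g_r(t)=O(\bpsi(x)\mathbf g(t))$. The positive function $e^{\kappa y}g(y)=\bpsi(y)\Gamma_0$ has a non-zero polynomial part, because
\[
\int_{y+1}^\infty g(x)\,dx=\bphi(1)e^{\Gamma y}\e\ge e^{-\kappa y}\min_r\varphi_r(1).
\]
So on $[1,\infty)$ it lies between two positive multiples of a non-negative power of $y$. Therefore
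\[
\varphi_r(1)g_r(t)\le g(1+t)=O\bigl(e^{\kappa x}g(x+t)\bigr)=O\bigl(\bpsi(x)\mathbf g(t)\bigr).
\]
This proves (4).

By (4), the function $x\mapsto\bpsi(x)\mathbf g(t)$ varies on $I_s$ by a factor of at most $(1+\eta)^{C_0}\le2$. Since $\mathbf w(x)\le\eta\bpsi(x)+\int_{I_s}|\bpsi'(y)|\,dy$, we get
\[
\mathbf w(x)\mathbf g(t)\le(1+2C_0)\eta\,(\mathbf v+\mathbf w(x))\mathbf g(t).
\]
For small $\eta$ this implies (3).\fin

Next we divide time into \emph{generations}. At the beginning of a generation, all waiting pages are declared \emph{old}. Pages which enter the buffer later are \emph{new}. The generation ends at the first service completion at which no old page is waiting. The next generation starts from the state just after this completion. Thus no new page moves from the buffer to the server strictly inside a generation.

An \emph{extended state} is a pair $(o,\xi)$, where $o$ is the number of old waiting pages. The cone $\F$ is defined on extended states in the same way, with $(o,i,\nu,m)$ in place of $(i,\nu,m)$. A function of $\xi$ is also regarded as a function of $(o,\xi)$.

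Let $Z(\xi,\cdot)$ be the expected times spent in the extended states during a generation started from $\xi$. Let $\T$ be the matrix of rates of the transitions which end a generation. Then $P=Z\T$ is the transition matrix between the beginnings of generations. If $\boldsymbol\pi\ge0$ is non-zero and $\boldsymbol\pi P=\boldsymbol\pi$, then $\boldsymbol\pi Z$ is an invariant measure of the extended chain. Hence
\[
\p f=\frac{\boldsymbol\pi Zf}{\boldsymbol\pi Z\e}.\tag{5}
\]
The total transition rate in any state is at most $\Lambda=2L+K\max_r|\Gamma_{r,r}|$.

\stm{Lemma 2} Let $\Theta=(K\bar WML)^{C}$ with a sufficiently large constant $C$. Then all positive entries of $Z$ and $\p$ are at least $e^{-\Theta}$. Moreover, $Z\e\le e^{\Theta}\e$, and $P(\xi,\xi_*)\ge e^{-\Theta}$ for every $\xi$.

\prf Every positive transition rate is at least $e^{-O(K+\ell)}$, and $\Lambda=e^{O(\ell)}$. We show that any path inside a generation can be replaced by a \emph{short} path with the same endpoints, meaning one with $O(K^2\bar WM)$ jumps.

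Record only $(o,i,\nu,m)$ along the path and erase loops. Then $O(K^2\bar WM)$ steps remain. No departure of an old page is erased, because $o$ never increases. Perform the remaining steps, letting the same old pages depart as before. When a new page has to become obsolete, choose the last one. At most $R$ phase jumps are needed to prepare each obsolescence. At the end, at most $R$ jumps per page produce the required phases, provided that the initial phases of the remaining new pages were chosen suitably. This gives a short path, and hence the bound on the positive entries of $Z$.

From any extended state the generation can end in $\xi_*$. Indeed, wait for an arrival if the system is empty, and let all waiting pages become obsolete. Move $\nu$ to the required value using irreducibility for $l=\chi(1)$, letting every admitted page become obsolete before the next step. Then complete the service. By shortening, this outcome occurs within $O(K^2\bar WM)$ jumps with probability at least $\exp(-e^{O(\ell)})$. The bound on $P(\xi,\xi_*)$ follows, and a geometric series bounds $Z\e$.

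The same shortening, applied to $(i,\nu,m)$ in the original chain, gives a short path from $\xi_*$ to every recurrent state. Some state has stationary probability at least $e^{-O(K+\ell)}$, and a short path leads from it to $\xi_*$. Along a transition from $\xi$ to $\xi'$ of rate $z$, the equilibrium equations give $\Lambda\p(\xi')\ge z\,\p(\xi)$. This proves the bound on $\p$.\fin

We now round the ages. Choose a rational $\eta\in[\ell/\sqrt K,\,2\ell/\sqrt K]$ with denominator at most $K$. It is small because $b\le c_0K$. Put
\[
s_a=(1+\eta)^a/\Lambda,\qquad a=0,\dots,q,
\]
where $q$ is the least index with $s_q\ge C_2\Theta$ and $C_2$ is a large constant. Then $q=O(\ell/\eta)=O(\sqrt K)$. We call $[s_a,s_{a+1})$ the \emph{slot} $a$, and choose for it a rational vector $\mathbf v_a$ as in Lemma 1. These vectors can be found in $e^{O(\ell)}$ operations. Indeed, $\psi_r(y)\ge e^{\Gamma_{r,r}(y-x)}\psi_r(x)$ for $y\ge x$, so it suffices to evaluate $\psi_r$ on a grid whose mesh is a small multiple of $\eta$.

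Put also
\[
\zeta=C_1\eta K,\quad D=(K+1)\bar W(M+1)K^q,\quad k_*=\lceil C_3b\rceil,\quad\delta=12e^{\zeta-k_*}.
\]
Both $\zeta\ge1$ and $\ln D$ are $O(\ell\sqrt K)$. So we can take $C_3$ large, and then $c_0$ small, to ensure
\[
e^2\zeta\le k_*\le K,\qquad \delta\le\frac{\eps}{100D}.\tag{6}
\]

Let $\sigma$ be the duration of a generation. By its \emph{history} up to time $t$ we mean the paths of $\nu$ and $m$, the admissions, and the times and causes of the departures of the individual pages. Given the history and the phases of the old pages, the new waiting pages have independent phases. A page of age $x$ has phase distribution $\bphi(x)/\bar F(x)$. Therefore
\[
Z(\xi,\cdot)=\E_\xi\int_0^\sigma \mathbf 1_{(o,i,\nu,m,r_1,\dots,r_o)}\otimes\bigotimes_{j=o+1}^{n}\frac{\bphi(x_j)}{\bar F(x_j)}\;dt,\tag{7}
\]
where $\mathbf 1_{(\cdot)}$ is a unit row vector, and all variables, including the ages $x_j$, are taken at time $t$.

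If $x_j$ lies in the slot $a$, substitute
\[
\bphi(x_j)=e^{-\kappa x_j}\mathbf v_a+e^{-\kappa x_j}\mathbf w(x_j)
\]
into (7) and expand the product. In each term, call the page \emph{regular} if the first summand is chosen and \emph{exceptional} otherwise. Call a new page \emph{young} if $x_j<s_0$ and \emph{overaged} if $x_j\ge s_q$. Let $Y$ be the number of distinct ages of the young pages. We define two parts of $Z$:
\begin{itemize}
\item $Z_0$ consists of the terms in which all new pages are regular;
\item $\tilde Z$ consists of the terms with no overaged page, with $Y\le k_*$, and with at most $k_*$ exceptional pages.
\end{itemize}
Clearly $0\le Z_0\le\tilde Z\le Z$. We write $X\preceq X'$ if $Xf\le X'f$ for all $f\in\F$.

\stm{Lemma 3} We have $Z\preceq4e^\zeta Z_0$ and $Z-\tilde Z\preceq\delta Z_0$.

\prf Let $Z[\mathcal E]$ denote (7) restricted to an event $\mathcal E$. Fix the sequence of extended states visited up to time $t$. Under the product of $dt$ and the law of the chain, the completed holding times and the current elapsed holding time have a joint density proportional to $\prod_j e^{-z_j\tau_j}$. Here $z_j\le\Lambda$ are the total rates of the visited states. So, conditionally on the sequence, these times are independent and exponential.

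If the last of them is at least $s_0=1/\Lambda$, then $Y=0$. If $Y>k_*$, then the last $k_*+1$ of them sum to less than $s_0$. Summing over the sequences gives
\[
Z[Y=0]\ge e^{-1}Z,\qquad Z[Y>k_*]\le\frac{Z}{(k_*+1)!}.\tag{8}
\]

The mean number of pages admitted in a generation is at most $K\Lambda e^\Theta$. Hence the mean time during which an overaged page is present is at most $K\Lambda e^\Theta\int_{s_q}^\infty\bar F(x)\,dx$. This is at most $e^{-2\Theta}$ if $C_2$ is large. Since we may assume $\Theta\ge K+3$, Lemma 2 gives
\[
Z[\text{some page is overaged}]\le e^{-K-3}Z.\tag{9}
\]

By (8) and (9), the part of $Z$ with neither young nor overaged pages is at least $Z/4$. Apply (3) to each of its factors, testing on the generators of $\F$. This gives $Z/4\preceq(1+C_1\eta)^KZ_0\le e^\zeta Z_0$.

For any $k_*+1$ specified pages, (3) shows that the sum of the terms in which all of them are exceptional is $\preceq(C_1\eta)^{k_*+1}$ times the integrand of (7). Sum over the choices of these pages and add (8) and (9). By (6),
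\[
Z-\tilde Z\preceq\Bigl(\frac{\zeta^{k_*+1}+1}{(k_*+1)!}+e^{-K-3}\Bigr)Z\le3e^{-k_*}Z\preceq\delta Z_0 .
\]
\fin

In $Z_0\T$, all pages left in the buffer are regular, and their slots are in monotone order. Define a \emph{label} $c=(i,\nu,m;n_0,\dots,n_{q-1})$, where $n_a$ is the number of these pages in the slot $a$. There are at most $D$ labels. Let $B(c,\cdot)$ be the probability vector proportional to
\[
\mathbf 1_{(i,\nu,m)}\otimes\mathbf v_{q-1}^{\otimes n_{q-1}}\otimes\dots\otimes\mathbf v_0^{\otimes n_0}.
\]
Collecting the histories by their labels gives $Z_0\T=AB$ with $A\ge0$. Put
\[
U=(Z-Z_0)\T,\qquad\tilde U=(\tilde Z-Z_0)\T,
\]
so that $P=AB+U$ and $0\le\tilde U\le U$.

The matrix $\T$ maps $\F$ into $\F$, because it ignores the phase of the page entering service and $\e=\int_0^\infty\mathbf g(t)\,dt$. Let $c_*$ be the label of $\xi_*$. Lemmas 2 and 3 yield
\[
U-\tilde U\preceq\delta AB,\qquad U\e\le(1-\tfrac14e^{-\zeta})\e,\qquad A(\xi,c_*)\ge\tfrac14e^{-\zeta-\Theta}.\tag{10}
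\]
We can therefore define
\[
G=(I-U)^{-1},\quad\tilde G=(I-\tilde U)^{-1},\quad H=BGA,\quad\tilde H=B\tilde GA .
\]
Increase the diagonal of $\tilde H$ to make it stochastic. By (10), the column $c_*$ is positive, so the resulting matrix has a unique stationary vector $\tilde\bal$.

\stm{Lemma 4} Normalize the vector $\tilde\bal B\tilde G\tilde Z$ and sum it over $o$. The result satisfies (2) with $\eps/10$ in place of $\eps$, and it vanishes wherever $\p$ vanishes.

\prf The history depends on the initial obsolescence phases only through the initial residual obsolescence times. The columns of $A$ and $U$ are expectations of non-negative functions of the history, since no old page remains when a generation ends. So these columns lie in $\F$. It follows that $Gf=f+UGf\in\F$ for $f\in\F$. Also $Zf\in\F$ for $f\in\F$, because the residual times of the old pages at time $t$ are their initial residual times minus $t$.

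Now the identity $G=\tilde G+\tilde G(U-\tilde U)G$ and (10) give
\[
BGf\le B\tilde Gf+\delta\tilde HBGf,\qquad f\in\F.\tag{11}
\]
For the columns of $A$ this reads $H\le\tilde H+\delta\tilde HH$. The matrix $H$ is stochastic, because $A\e=(I-U)\e$. Iterating, we obtain
\[
0\le H-\tilde H\le\sum_{j\ge2}\delta^{j-1}\tilde H^j.\tag{12}
\]

Let $\bal$ be the stationary vector of $H$. The flow $\alpha_cH(c,c')$ is balanced at every label. By (12), we can reroute its part $\alpha_c(H-\tilde H)(c,c')$ along paths $c=c^0,c^1,\dots,c^j=c'$ with $j\ge2$, in such a way that each path carries at most
\[
\alpha_c\,\delta^{j-1}\tilde H(c^0,c^1)\cdots\tilde H(c^{j-1},c^j).
\]
The flow remains balanced. We have $\bal\tilde H\le\bal$ and $\tilde H\e\le\e$. Hence the paths of length $j$ which use a given edge $(c,c')$ in a given position carry at most $\delta^{j-1}\alpha_c\tilde H(c,c')$ in total. Since $1+\sum_{j\ge2}j\delta^{j-1}=(1-\delta)^{-2}$, the vector $\bal$ satisfies the balance equations for some transition rates $H'$ with
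\[
\tilde H\le H'\le(1-\delta)^{-2}\tilde H .
\]
In the rows with $\alpha_c=0$ we take $H'=\tilde H$.

We use the Markov chain tree theorem \cite{at}. For a finite chain with one closed class, it states that the stationary probability of $c$ is proportional to the sum, over the spanning trees directed towards $c$, of the products of the rates on their edges. A tree has fewer than $D$ edges, so
\[
(1-\delta)^{2D}\bal\le\tilde\bal\le(1-\delta)^{-2D}\bal.\tag{13}
\]

The vector $\boldsymbol\pi=\bal BG$ satisfies $\boldsymbol\pi P=\bal HB+\bal B(G-I)=\boldsymbol\pi$. Let $f\in\F$. Apply (11) to $Zf$ and multiply by $\bal$. This gives $(1-\delta)\boldsymbol\pi Zf\le\bal B\tilde GZf$. By Lemma 3, $Zf\le(1+\delta)\tilde Zf$. Together with (13), these inequalities give
\[
\tilde\bal B\tilde G\tilde Zf\ge(1-\delta)^{2D+2}\,\boldsymbol\pi Zf .
\]
In the other direction, $\tilde\bal B\tilde G\tilde Z\le(1-\delta)^{-2D}\boldsymbol\pi Z$ entrywise. Use both bounds for $f$ and for $\e$, and apply (5) and (6).\fin

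It remains to compute this vector without writing down matrices of exponential size. Let $\Omega$ be the matrix with rows $\mathbf u_y$, where $y$ has at most $q+3k_*$ blocks. Define $\Omega'$ in the same way with $2(q+3k_*)$ blocks.

\stm{Lemma 5} There are non-negative matrices $A^\flat,B^\flat,U^\flat,Z^\flat$ of size $K^{O(b)}$ such that
\[
\Omega A=A^\flat,\quad B=B^\flat\Omega,\quad\Omega\tilde U=U^\flat\Omega,\quad\Omega\tilde Z=Z^\flat\Omega',
\]
where $\tilde Z$ is summed over $o$. Their entries can be computed with absolute error $2^{-z}$ in time polynomial in $K^b$ and $z$.

\prf The matrix $B^\flat$ consists of products of multinomial probabilities. For the other matrices, start a generation from $\mathbf u_y$ and fix the time $t$ in (7). The old pages evolve by the block rules.

Classify each new page at its admission according to its fate. A page which will become obsolete before $t$ is put into a \emph{pool}. Since these pages are not served, only their phase counts are stored. We retain only the trajectories whose pool is empty at time $t$. Every other new page is appended to a \emph{list}. It affects the rest of the system only by occupying a place, and it contributes the factor $\bphi(x)$, where $x$ is its age at time $t$. We sum over all classifications. Each real trajectory has exactly one, so this reproduces (7).

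To obtain $\tilde Z$, we enter a list page whose final age lies in the slot $a$ as one of three letters, and add the three alternatives:
\begin{itemize}
\item a regular letter $a$, whose weight decays at rate $\kappa$ and which is read as $\mathbf v_a$ at time $t$;
\item an exceptional letter carrying a phase, which starts from $\bga$ and evolves under $\Gamma$, the trajectory being discarded upon absorption;
\item an exceptional letter $a^-$, whose weight decays at rate $\kappa$ and which is read as $-\mathbf v_a$.
\end{itemize}
The last two alternatives add up to $e^{-\kappa x}\mathbf w(x)$. The young list pages of one batch form a group, stored by its phase counts, which evolve under $\Gamma$ in the same way. Pages admitted before time $t-s_q$ may enter only the pool. Trajectories with more than $k_*$ exceptional letters or more than $k_*$ groups are discarded.

An auxiliary state consists of $\nu$, $m$, the old blocks, the pool counts and the list. These data determine $i$ and hence $\chi(i)$. The regular letters are in monotone order, so they are specified by $q$ counts. An exceptional letter is specified by its position and one of $R+q$ symbols, and a group by $R$ counts. Thus there are $K^{O(b)}$ auxiliary states.

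While the time remaining until $t$ lies in the slot $a$, the weights of these states evolve under a constant matrix $\Q_a$ given by the above rules. Put $\Delta_a=s_{a+1}-s_a$. Use the index $-1$ for the interval $[0,s_0)$ and the index $q$ for $[s_q,\infty)$, with $\Delta_{-1}=s_0$ and $\Delta_q=\infty$. Integration over $t$ gives
\[
\sum_{a=-1}^{q}\Bigl(\int_0^{\Delta_a}e^{\Q_ax}\,dx\Bigr)e^{\Q_{a-1}\Delta_{a-1}}\cdots e^{\Q_{-1}\Delta_{-1}}.\tag{14}
\]

Take the row of (14) corresponding to $y$ with empty pool and list, and the columns with empty pool. Read the letters as described. Let each run of equal regular letters, each exceptional page and each group form a block. This produces at most $q+3k_*$ new blocks. After the two kinds of exceptional letters are added, all coefficients are non-negative, since $\mathbf w(x)\ge0$. We have obtained $Z^\flat$. Applying $\T$ to the terms with $o=0$ gives $A^\flat$ from the lists containing only regular letters, and $U^\flat$ from the other lists.

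The matrix $\Q_q$ acts only on states with an empty list. It is a rational sub-generator, invertible because generations end, and its integral in (14) is $(-\Q_q)^{-1}$. For $a<q$, rescale the weight of a state by $K^{-j}$, where $j$ is the number of pages in its list. The alternatives for one batch then have total weight at most $(1+3/K)^K\le e^3$. Hence the rescaled matrix $\Q_a\Delta_a$ has norm $O(\Lambda s_q)=e^{O(\ell)}$. Taylor series, with a sufficiently accurate value of the fixed algebraic number $\kappa$, now compute (14) in the stated time.\fin

The algorithm consists of the following steps.
\begin{itemize}
\item[1.] Compute the slots and the vectors $\mathbf v_a$.
\item[2.] Compute $A^\flat,B^\flat,U^\flat,Z^\flat$ by Lemma 5.
\item[3.] Compute $\tilde H=B^\flat(I-U^\flat)^{-1}A^\flat$.
\item[4.] Complete the diagonal of $\tilde H$ and find its stationary vector $\tilde\bal$.
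\item[5.] Obtain $(\omega_y)$ by normalizing $\tilde\bal B^\flat(I-U^\flat)^{-1}Z^\flat$.
\end{itemize}

\noindent Proof of Theorem 1. In exact arithmetic these steps produce the vector of Lemma 4. We check the effect of rounding.

By (10), the row sums of $U^\flat$ are at most $1-e^{-\zeta}/4$. The stochastic matrix in Step 4 has a column bounded below by $e^{-\zeta-\Theta}/4$. The row sums of $Z^\flat$ lie between $e^{-\zeta}/(4\Lambda)$ and $e^\Theta$. Thus Steps 3--5 amplify absolute errors by at most $K^{O(b)}e^{O(\zeta+\Theta)}$. Consequently, $e^{O(\ell)}$ bits of precision suffice to obtain non-negative lower approximations of the weights with total error at most $\eps e^{-\Theta}/10$.

By Lemma 4, the omitted mass is supported where $\p$ is positive. By Lemma 2, it is therefore at most $\eps\p/10$ entrywise. After normalization, (2) holds. Each step takes $K^{O(b)}$ bit operations.\fin

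\section{Main Performance Measures}

\stm{Theorem 2} For fixed $(\bga,\Gamma)$, the values $\lambda$, $P_{loss}$, $P_{obs}$, $P_{success}$, $P_{star}$ and $N_{act}$ can be computed with relative error at most $\eps$ in $K^{O(b)}$ bit operations.

\prf Each quantity in the left column below equals $\p f$ for the function in the right column:
\[
\begin{array}{c|l}
\lambda&\sum_k k\,(\D_k^{(\chi(i))}\e)_\nu\\[2pt]
\lambda P_{loss}&\sum_k\max\{k-K+i,0\}\,(\D_k^{(\chi(i))}\e)_\nu\\[2pt]
\lambda P_{obs}&\sum_{j=1}^n(\Gamma_0)_{r_j}\\[2pt]
\lambda P_{success}&(S_0)_m\mathbf 1\{i>0\}\\[2pt]
P_{star}&\mathbf 1\{i=0\}\\[2pt]
N_{act}&\chi(i)
\end{array}
\]
The third function lies in $\F$ because $\Gamma_0=\mathbf g(0)$ and $\e=\int_0^\infty\mathbf g(t)\,dt$. The others are non-negative functions of $(i,\nu,m)$. Each function is constant on the support of every $\mathbf u_y$, so $\tilde\p f$ is a sum of $K^{O(b)}$ explicit terms. Apply Theorem 1 with accuracy $\eps/4$ and take ratios.\fin

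\section{Sojourn Time Distribution}

Let $V_1$ be the distribution of the sojourn time of a served page. Let $V_2$ be that of a page deleted by obsolescence, which is considered only if $P_{obs}>0$.

\stm{Theorem 3} For fixed $(\bga,\Gamma)$, one can construct in $K^{O(b)}$ bit operations a Markov chain with $K^{O(b)}$ transient states, two absorbing states and an initial distribution with the following property. The distribution $\tilde V_j$ of its absorption time, conditional on absorption in the state $j$, satisfies
\[
(1-\eps)V_j(\mathcal B)\le\tilde V_j(\mathcal B)\le(1+\eps)V_j(\mathcal B),\qquad j=1,2,\tag{15}
\]
for every Borel set $\mathcal B\subset[0,\infty)$.

\prf Let $f_{j,\mathcal B}(\xi)$ be the rate of admission, in the state $\xi$, of pages which will have fate $j$ and a sojourn time in $\mathcal B$. Then
\[
\p f_{1,\mathcal B}=\lambda P_{success}V_1(\mathcal B),\qquad \p f_{2,\mathcal B}=\lambda P_{obs}V_2(\mathcal B).
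\]
The fate and the sojourn time of an arriving page depend on the waiting pages only through their residual obsolescence times. Hence $f_{j,\mathcal B}\in\F$. By Theorem 1 with accuracy $\eps/4$, the measures $\tilde V_j(\mathcal B)=\tilde\p f_{j,\mathcal B}/\tilde\p f_{j,[0,\infty)}$ satisfy (15).

To realize these measures, choose a block state $y$ and a position $l\le K-i$ in an arriving batch with probability proportional to $\omega_y\sum_{k\ge l}(\D_k^{(\chi(i))}\e)_\nu$. Tag the page in this position. If $i=0$, the first page of the batch enters service. The waiting pages of the batch which precede the tagged one form an additional block.

As in \cite{adkns}, later arrivals do not affect the tagged page. So it suffices to record the service phase, the blocks ahead of the tagged page, and either its obsolescence phase or the fact that it is in service. The block rules make this a Markov chain with $K^{O(b)}$ states. It is absorbed when the tagged page departs.\fin

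By (15), the tails, the moments and the Laplace--Stieltjes transforms of $\tilde V_j$ at non-negative arguments have relative error at most $\eps$. The moments and transforms are found by solving linear systems of order $K^{O(b)}$. The sojourn time of an arbitrary page is the mixture of $V_1$, $V_2$ and an atom at zero with weights $P_{success}$, $P_{obs}$ and $P_{loss}$, so it is covered as well.

\stm{Corollary 1} For fixed $(\bga,\Gamma)$, thresholds whose cost (1) is at most $1+\eps$ times the minimum over all threshold strategies can be found in $(K+2)^{N-1}K^{O(b)}$ bit operations.

\prf All terms of (1) are non-negative, so Theorems 2 and 3 give $J$ with relative error $\eps/4$. Evaluate it for each of the at most $(K+2)^{N-1}$ sets of thresholds and choose the smallest estimate.\fin

\section{Case of Ordinary Arrivals: a Lower Bound}

For exponential obsolescence, the chain of \cite{adkns} has $\bar W(1+MK)$ states and is solved in polynomial time. We now show that every other distribution allows the buffer to act as a memory, even when pages arrive singly. The construction uses the dependence of the arrival phase transitions on the number of active robots, which is interpretation 4 in Section 2 of \cite{adkns}. The auxiliary notation of this section is independent of that of Section 3.

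\stm{Theorem 4} Let $(\bga,\Gamma)$ be a fixed rational representation of a non-exponential distribution. It is PSPACE-hard to distinguish $P_{star}\ge0.9$ from $P_{star}\le0.1$. This holds with $K$ written in unary, $\bar W$ and $L$ polynomial in $K$, single arrivals, exponential service, $N=2$ and $j_1=K-1$.

\prf The hazard rate $h=g/\bar F$ is bounded, analytic and not constant. Hence, near zero,
\[
h(x)=h_0+h_dx^d+O(x^{d+1})
\]
for some $d\ge1$ and rational $h_0$ and $h_d\ne0$.

Acceptance by a suitable fixed deterministic Turing machine which works in linear space and always halts is PSPACE-complete; see \cite{gj}. By circulating the tape contents, we convert an instance into an automaton with $n^{O(1)}$ states which, at step $k$, reads the bit $z_{k-n-1}$ and writes the bit $z_k$. The initial bits are zero, and the input is written during the first pass. The automaton halts within $2^{O(n)}$ steps. Here $n$ is linear in the input length and may be assumed large. We let the arrival phase simulate the automaton and store the bits in the ages of the pages.

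\emph{The arrival process.} Put
\[
\tau=n^{-3},\qquad u=\tau/n,\qquad v=\tau^{d+2},\qquad K=\tau^{-3(2d+3)},
\]
and let the service rate be $\mu=K/\tau$. Note that $vK\tau^{d+1}=K^{2/3}$.

The arrival process alternates between \emph{pauses} and \emph{refills}. A pause has an Erlang distribution with $K$ phases, and no page is admitted during it. During a refill with two active robots, that is, with $i<K$, single pages arrive at rate $K^3$ and are counted, up to $K$, in the arrival phase. With one active robot, that is, with $i=K$, the refill stops at rate $K^3$. Thus every refill leaves the system full and admits as many pages as have departed since the previous refill ended. With one robot we also add a Poisson stream of rate 1, all of whose pages are lost.

Step $k$ occupies one \emph{period}. Its pauses have means $v,\ u-v$ if $z_k=0$, and $v,\ u/2-v,\ u/2$ if $z_k=1$. Each pause is followed by a refill. The bit $z_k$ is chosen after the first refill of the period. The simulation is preceded by $4n$ periods with bit zero.

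Let $H_t$ be the total obsolescence intensity given the initial state and the history. It is always $O(K)$. Once the initial pages have left, it equals $\sum_jh(x_j)$, the sum being over the waiting pages. Generate the service completions by a Poisson process of rate $\mu$. From any initial contents of the system, the following hold during $2^{O(n)}$ periods with probability $1-o(1)$:
\begin{itemize}
\item each pause differs from its mean by a fraction of at most $K^{-1/3}$;
\item each refill lasts at most $1/K$;
\item in every interval of length at most $4\tau$, the number of Poisson points is within $K^{2/3}$ of its mean, and the number of obsolescences is within $K^{2/3}$ of $\int H_t\,dt$.
\end{itemize}
Indeed, Chernoff bounds and the exponential maximal inequality for counting processes bound the failure probability for one pause, one refill or one window of length $8\tau$ by $O(e^{-cK^{1/3}})$ with a constant $c>0$. Since $K^{1/3}\ge n^{15}$, a union bound applies.

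We work on this event. Only $O(K/n)$ pages depart between refills. So after the first refill the server is never idle, and every page leaves within time $2\tau$.

\emph{Reading a bit.} Consider the beginning of period $k$. In the \emph{nominal schedule}, periods last exactly $u$, refills are instantaneous, and the first refill of each period is omitted. Every actual refill in the last $3\tau$ units of time lies within $O(v)$ of a nominal one, and conversely. Let $\rho(x)$ be the time since the latest nominal refill lying more than $x$ in the past.

Take $x\in[0,2\tau]$ outside a set of measure $O(nv)$ around the nominal refills. The pages older than $x$ are those remaining from the $K$ pages present at the end of a refill $\rho(x)+O(v)$ units of time ago. As long as any of them remains, each service completion removes one of them. Only $O(K\tau)$ of them become obsolete. Hence the number of waiting pages older than $x$ is
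\[
\max\{K-\mu\rho(x),0\}+O(K\tau).
\]
Integrating with respect to the measure $d(x^d)$ gives $\sum_jx_j^d=X_k+O(K\tau^{d+1})$, where
\[
X_k=X^{(0)}+\tfrac12\mu u^{d+1}\sum_{j=1}^n\theta(j)z_{k-j},\qquad\theta(j)=(j-\tfrac12)^d-(j-1)^d,\tag{16}
\]
and $X^{(0)}=\mu u^{d+1}\sum_{j=1}^n(n-j)(j^d-(j-1)^d)$. To see (16), note that $\rho(x)=ju$ on $[(j-1)u,ju)$ if $z_{k-j}=0$. The bit $z_{k-j}=1$ lowers $\rho$ by $u/2$ on the first half of this interval.

It follows that $H_t=h_0K+h_dX_k+O(K\tau^{d+1})$ at the beginning of the period. This remains true until its first refill ends, because $O(K\tau^{d+1})$ pages enter or leave in the meantime and the ages grow by $O(v)$. So the number of pages counted in the first refill is
\[
v(\mu+h_0K+h_dX_k)+O(K^{2/3}).\tag{17}
\]

Let the arrival phase store $z_{k-1}$ and the $d$ integers $\sum_{j=1}^nj^az_{k-1-j}$, $0\le a<d$. This requires $n^{O(1)}$ states. We have
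\[
\sum_{j=1}^nj^az_{k-j}=z_{k-1}+\sum_{j=1}^n(j+1)^az_{k-1-j}-(n+1)^az_{k-n-1}.\tag{18}
\]
Since $\theta$ is a polynomial of degree $d-1$, the stored data leave two possible values of $X_k$, one for each value of $z_{k-n-1}$. The corresponding main terms in (17) differ by
\[
\tfrac12v|h_d|\mu u^{d+1}\theta(n+1)\ge\tfrac14|h_d|\,nK^{2/3}.
\]
For large $n$, choosing the term nearer to the count recovers $z_{k-n-1}$. The arrival phase then updates the stored integers by (18), makes one step of the automaton, and obtains $z_k$. Updates which fall out of range are defined arbitrarily. By induction, the simulation is correct.

\emph{The stationary regime.} If the automaton accepts, admissions stop. If it rejects, a refill starts which never stops.

Add to the arrival phase an independent timer. It tosses a fair coin at rate 2, and it rings and restarts after $n^2$ consecutive heads. It has $n^2$ states, and the mean time between rings is $2^{n^2}-1$. At a ring, the rest of the arrival phase returns to its initial value with probability $0.99$ and otherwise takes a uniformly random value. This makes both arrival generators irreducible. The instance is constructed in polynomial time, and $K$, $\bar W$ and $L$ are polynomial in $n$.

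With the timer disabled, the run following a ring is correct and finishes within time $2^{O(n)}$ with probability at least $0.98$. This run is independent of the time to the next ring. If it accepts, the system empties within a further time $2\tau$ and stays empty. Averaging over the intervals between rings gives $P_{star}\ge0.98-o(1)$. If it rejects, idle periods subsequently begin at rate at most $\mu$ and have mean $K^{-3}$. Then $P_{star}\le0.02+\mu K^{-3}+o(1)$. For large $n$ these bounds prove the theorem.\fin

In particular, the bound $\exp(O(\sqrt K\log^2K))$ for polynomially bounded instances cannot be replaced by $\exp(K^{o(1)})$ for any non-exponential distribution, unless every problem in PSPACE can be solved in time $\exp(n^{o(1)})$ on inputs of length $n$.

\section{Conclusion}

For a fixed rational $PH$ obsolescence distribution and polynomially bounded data, the crawler model of \cite{adkns} can be evaluated with a small relative error in time $\exp(O(\sqrt K\log^2K))$, instead of time exponential in $K$. For a fixed number of robots, nearly optimal thresholds are found within the same bound. When the distribution is not exponential, a polynomial algorithm for the full model would imply $\mathrm P=\mathrm{PSPACE}$.

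The gain is asymptotic. The constants are large, we report no numerical experiments, and the exact algorithm of \cite{adkns} remains preferable for small buffers. We have not determined the best power of $K$ in the exponent, or the complexity when the numbers of arrival and service phases are also fixed. The optimality of threshold strategies in wider classes of controls is not addressed here.

\end{document}
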